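\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tb{\ddot{\beta}}
\def\hb{\hat{\beta}}
\def\hh{\hat{h}}
\def\cA{\mathcal{A}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\sa{\mathsf{a}}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{\bf An exact classification of the strong local minimizers found by noise-stable algorithms for nonconvex square-root-loss regression with Gaussian designs}
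\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study square-root-loss regression with a fixed SCAD or MCP regularizer when the design and the noise have independent Gaussian entries and the sample size $m$ is proportional to the number of features. A local minimizer is called strong if it has bounded risk, does not overfit, and has quadratic growth on a ball with radius of order $\sqrt m$, all with dimension-free constants. We determine every strong minimizer that can be found by a noise-stable algorithm, a class that includes normalized polynomials of degree $o(m)$. These minimizers correspond one-to-one to the solutions of a scalar equation that satisfy two explicit inequalities, and the solution gives the exact asymptotic risk. No sparsity or restricted convexity is assumed. If the solution is joined to that of the square-root Lasso by a path of such solutions, we prove that the proximal majorization-minimization algorithm with continuation converges to the corresponding minimizer at a dimension-free linear rate. For the MCP and a null signal, the two results meet at an explicit threshold.
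\end{abstract}

\section{Introduction}

A nonconvex estimator is only as good as the local solution that one is able to compute. We examine this issue in the linear model
\begin{equation*}
b=X\tb+\varsigma\varepsilon,
\end{equation*}
where $X\in\R^{m\times n}$, $\tb\in\R^n$ is the true vector and the noise level $\varsigma>0$ is unknown. The square-root Lasso of Belloni, Chernozhukov and Wang \cite{BCW} can be tuned without knowing $\varsigma$, while the SCAD \cite{FanLi} and MCP \cite{Zhang} regularizers reduce the bias of the $\ell_1$ norm. Combining the two ideas leads to the problem
\begin{equation}\label{eq:prob}
\min_{\beta\in\R^n}\Big\{g(\beta):=\sqrt m\,\norm{X\beta-b}+\sum_{j=1}^nP(\beta_j)\Big\},\qquad P(t)=\lambda|t|-q(t),
\end{equation}
where $\lambda>0$, $q(0)=0$ and
\begin{equation*}
q'(t)=\mathrm{sign}(t)\min\{\kappa(|t|-t_0)_+,\lambda\}.
\end{equation*}
Here $\kappa\ge0$ is the concavity, $t_0=0$ gives the MCP and $t_0=\lambda$ gives the SCAD. The factor $\sqrt m$ only rescales the data. Tang, Wang, Sun and Toh \cite{TWST} designed a two stage proximal majorization-minimization (PMM) algorithm for this problem and studied its convergence to a d-stationary point. Their statistical analysis covers the convex first stage. It leaves open which stationary point the second stage returns, what the risk of that point is, and how the rate of convergence depends on the dimension.

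The standard theory of local solutions \cite{APX,FXZ,LW,WLZ} treats such questions for very sparse vectors under restricted convexity or sparse eigenvalue conditions. When $m$, $n$ and the size of the fitted model are proportional, these conditions are not sharp and may fail. In this regime the exact risk is known for convex estimators with Gaussian designs \cite{BM,CMW,MM}, including the square-root Lasso \cite{TPGH}. It is given by a scalar fixed point equation called state evolution. For least squares with the SCAD or MCP, Sakata and Xu \cite{SX} and Obuchi and Sakata \cite{OS} predicted by the replica method that state evolution remains valid up to a de Almeida-Thouless (AT) instability \cite{AT}. Vilucchio et al.\ \cite{Vil} proved a formula of this type for the global optimum of nonconvex generalized linear models under a stability condition. A description of the global optimum, however, does not say which local minimizers other algorithms can reach.

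In this paper, we answer that question for Gaussian designs and for strong minimizers. These are the local minimizers of bounded risk that do not overfit and have dimension-free quadratic growth on the scale of the estimation error. We define an explicit set $\cT$ of stable solutions of the state evolution equation and prove three results.
\begin{enumerate}[(1)]
\item Each $\tau\in\cT$ gives one strong minimizer $\hb_\tau$, whose prediction risk tends to $\tau^2$ (Theorem \ref{thm:exist}).
\item A noise-stable algorithm finds no other strong minimizer (Theorem \ref{thm:rigid}). Noise stability only asks that a random perturbation of the data of relative size $m^{-1/2}$ changes the output by $o(\sqrt m)$. In particular, when $\cT$ is empty, such an algorithm finds no strong minimizer at all.
\item The PMM algorithm with continuation, exact subproblem solutions and proximal terms of constant order converges to $\hb_\tau$ at a dimension-free linear rate, provided that $\tau$ is joined to the convex case by a path of stable solutions (Theorem \ref{thm:pmm}).
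\end{enumerate}
The second result is the main one. It requires no control of the rest of the landscape. The idea is that a strong minimizer which violates state evolution reveals the direction of time along an Ornstein-Uhlenbeck evolution of the data. This evolution is reversible, so an algorithm cannot keep track of such a minimizer.

The closest result of this kind known to us is due to Huang and Sellke \cite{HS}. They proved that low degree algorithms cannot find stable local optima of spin glasses without an external field. We borrow their use of correlated instances with positively correlated success events. In regression some strong minimizers can be found, and the task is to classify them. For this we use an exchangeable pair in the sense of Stein \cite{Stein}. The identities it yields are analogous to those obtained for convex estimators by Gaussian integration by parts \cite{Bellec,BZ}. The proof of the first result adapts Bolthausen's iterative construction \cite{Bolthausen} and Celentano's idea of applying a comparison inequality conditionally on the iterates \cite{Celentano}. Message passing and Gordon's inequality are also the tools of \cite{Vil}. Continuation in the concavity goes back at least to \cite{MFH}.

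\section{Preliminary}

The following assumption is in force throughout.
\begin{assumption}\label{ass}
We have $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$. The entries of $X$ are independent $N(0,1/m)$ variables, and $\varepsilon\sim N(0,I_m)$ is independent of $X$. The vector $\tb$ is deterministic, and the empirical law of its entries converges in the Wasserstein distance $W_2$ to the law of a random variable $B$. The numbers $\varsigma,\lambda>0$ and $\kappa\geq0$ do not depend on $m$.
\end{assumption}

We write w.h.p.\ for ``with probability tending to one''. The letter $C$ denotes constants independent of $m$ and $n$, which may change from line to line. Set
\begin{equation*}
G=[X,\ \varepsilon/\sqrt m]\in\R^{m\times(n+1)},\qquad h(\beta)=(\tb-\beta,\ \varsigma\sqrt m)\in\R^{n+1}.
\end{equation*}
Then $G$ has independent $N(0,1/m)$ entries and $b-X\beta=Gh(\beta)$. Since $\norm G\le C$ w.h.p., we work on this event, and likewise for copies of $G$. A vector in $\R^n$ is viewed in $\R^{n+1}$ by appending a zero. Define
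\begin{equation*}
\err(\beta)=\frac{\norm{h(\beta)}}{\sqrt m},\quad r(\beta)=\frac{\norm{Gh(\beta)}}{\sqrt m},\quad u(\beta)=\frac{Gh(\beta)}{r(\beta)},\quad v(\beta)=X^Tu(\beta).
\end{equation*}
Thus $\err(\beta)^2=\varsigma^2+\norm{\beta-\tb}^2/m$ is the risk of predicting a new response. Where $r>0$, the loss $\ell(\beta)=\sqrt m\norm{X\beta-b}$ satisfies
\begin{equation}\label{eq:hess}
\nabla\ell=-v,\qquad\nabla^2\ell=X^T\Pi X/r,\qquad\Pi=I-uu^T/m .
\end{equation}
The function $g+\frac\kappa2\norm\cdot^2$ is convex. A point $\beta$ with $r(\beta)>0$ is d-stationary if and only if $v_j(\beta)\in\partial P(\beta_j)$ for all $j$. Note that $\partial P(t)\subseteq[-\lambda,\lambda]$.

\begin{definition}\label{def:strong}
Let $c>0$. A point $\hb$ is a $c$-strong minimizer if $r(\hb)\ge c$, $\err(\hb)\le1/c$ and
\begin{equation*}
g(\beta)\ge g(\hb)+c\norm{\beta-\hb}^2\quad\mbox{whenever }\norm{\beta-\hb}\le c\sqrt m .
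\end{equation*}
\end{definition}
The first condition is a quantitative form of the non-overfitting assumption of \cite{TWST}. Two distinct $c$-strong minimizers are more than $c\sqrt m$ apart.

Let $W$ be an independent copy of $G$, and put $G^{(t)}=e^{-t}G+\sqrt{1-e^{-2t}}\,W$.
\begin{definition}\label{def:stable}
An algorithm is a sequence of measurable maps $G\mapsto\cA(G)\in\R^n$. It may depend on $\tb$ and on an independent random seed. It is noise-stable if, when the same seed is used twice,
\begin{equation*}
\norm{\cA(G)-\cA(G^{(1/m)})}=o_P(\sqrt m).
\end{equation*}
It finds the $c$-strong minimizer $\hb$ if $\norm{\cA(G)-\hb}\le c\sqrt m/4$.
\end{definition}
No bound on the running time is imposed. If $\cA$ is a polynomial of degree $d$ in $G$, its Hermite expansion gives $\E\norm{\cA(G)-\cA(G^{(t)})}^2\le2dt\,\E\norm{\cA(G)}^2$. Hence polynomials of degree $o(m)$, normalized so that $\E\norm{\cA(G)}^2=O(m)$, are noise-stable.

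Next we describe the scalar problem. For $\theta>0$ with $\kappa\theta<1$, let $\eta(\cdot\,;\theta)$ be the proximal mapping of $\theta P$. It is continuous and piecewise linear, with slopes in $\{0,1,(1-\kappa\theta)^{-1}\}$. Let $Z\sim N(0,1)$ be independent of $B$, and set $Y=\eta(B+\theta Z;\theta)$ and $Y'=\eta'(B+\theta Z;\theta)$. Define
\begin{gather*}
\Psi(\theta)=\big(\varsigma^2+\delta^{-1}\E(Y-B)^2\big)^{1/2},\qquad\mu_i(\theta)=\delta^{-1}\E[(Y')^i]\quad(i=1,2),\\
V(\theta)=\Psi(\theta)+\delta^{-1}\E[Z(B-Y)+P(Y)]=\Psi(\theta)-\theta\mu_1(\theta)+\delta^{-1}\E P(Y).
\end{gather*}
We have $0<\mu_1\le\mu_2$. The relation $Z-(Y-B)/\theta\in\partial P(Y)$ gives $|Y-B|\le\theta(|Z|+\lambda)$ and $\partial_\theta Y=Y'(Y-B)/\theta$ almost everywhere. By dominated convergence, $\Psi$ and $V$ are continuously differentiable, with
\begin{equation}\label{eq:deriv}
\Psi'(\theta)=\frac{\E[Y'(Y-B)^2]}{\delta\theta\Psi(\theta)},\qquad V'(\theta)=\Psi'(\theta)\Big(1-\frac{\Psi(\theta)}\theta\Big).
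\end{equation}
All these functions are jointly continuous in $(\lambda,\kappa,\theta)$.

\begin{definition}
The set of stable solutions of the state evolution equation is
\begin{equation*}
\cT=\cT(\lambda,\kappa):=\big\{\tau>0\ \big|\ \kappa\tau<1,\ \ \Psi(\tau)=\tau,\ \ \mu_2(\tau)<1,\ \ \Psi'(\tau)<1\big\}.
\end{equation*}
A triple $\pi=(\lambda,\kappa,\theta)$ with $\kappa\theta<1$ is stable if $\theta\in\cT(\lambda,\kappa)$. It is regular if $\theta^2\mu_2<\Psi^2$ and $\theta\mu_1<\Psi$.
\end{definition}
The inequality $\mu_2<1$ is the AT condition. Regularity is an open condition, and it holds at every fixed point of $\Psi$ with $\mu_2<1$.

Finally, we recall two Gaussian inequalities. Let the matrix $\Gamma$ and the vectors $z,z'$ have independent standard normal entries. Let $w(s)$, $p(s')$ and $\psi(s,s')$ be continuous on compact index sets. Gordon's inequality \cite{Gordon,TOH}, which needs no convexity, states that for every $t\in\R$,
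\begin{equation}\label{eq:gordon}
\P\Big(\min_s\max_{s'}\{\ip p{\Gamma w}+\psi\}<t\Big)\le2\,\P\Big(\min_s\max_{s'}\{\norm w\ip zp+\norm p\ip{z'}w+\psi\}\le t\Big).
\end{equation}
The Hanson-Wright inequality \cite{RV} states that for a fixed matrix $M$ and $t>0$,
\begin{equation}\label{eq:HW}
\P(|z^TMz-\tr M|>t)\le2\exp\big(-C^{-1}\min\{t^2/\norm M_F^2,\ t/\norm M\}\big).
\end{equation}

\section{The statistical properties of the strong minimizers}\label{sec:stat}

In this section we construct one strong minimizer for each element of $\cT$, and then show that noise-stable algorithms find no others. The proofs are given in the appendix.

\subsection{Existence and the exact risk}

We need two lemmas. The first produces approximate stationary points near which $\partial g$ is strongly monotone. For a compact set $\cP$ of regular triples, let $\varpi$ be a modulus of continuity on $\cP$ of the map $\pi\mapsto Y\in L^2$.

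\begin{lemma}\label{lem:construct}
Let $\cP$ be a compact set of regular triples. There is a constant $C$ such that for any $\pi_1,\pi_2\in\cP$ and any small $\epsilon>0$ there are random vectors $\bar\xi^1,\bar\xi^2\in\R^n$ with the following properties w.h.p. For $i=1,2$, all quantities refer to $\pi_i$, and $\bar\beta^i=\eta(\bar\xi^i;\theta)$.
\begin{enumerate}[(a)]
\item The empirical law of $(\tb_j,\bar\xi^i_j)_{j\le n}$ is within $\epsilon$ of the law of $(B,B+\theta Z)$ in $W_2$.
\item The numbers $\err(\bar\beta^i)$, $r(\bar\beta^i)$ and $g(\bar\beta^i)/m$ are within $C\epsilon$ of $\Psi$, $\Psi-\theta\mu_1$ and $V$, respectively. If $\Psi(\theta)=\theta$, then $\norm{\bar\beta^i+\theta v(\bar\beta^i)-\bar\xi^i}\le C\epsilon\sqrt m$.
\item $\norm{\bar\beta^1-\bar\beta^2}\le C\big(\epsilon+\varpi(\norm{\pi_1-\pi_2})\big)\sqrt m$.
\item Suppose that all triples in $\cP$ are stable. For some $c_0>0$ that does not depend on $\pi_1,\pi_2,\epsilon$,
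\begin{equation*}
\ip{d-d'}{\beta-\beta'}\ge c_0\norm{\beta-\beta'}^2
\end{equation*}
whenever $d\in\partial g(\beta)$, $d'\in\partial g(\beta')$ and $\norm{\beta-\bar\beta^i},\norm{\beta'-\bar\beta^i},\norm d,\norm{d'}\le c_0\sqrt m$.
\end{enumerate}
\end{lemma}

The second lemma shows that the risk and the objective value nearly determine the point.

\begin{lemma}\label{lem:diam}
Suppose that $\kappa\tau<1$, $\Psi(\tau)=\tau$ and $\mu_2(\tau)<1$. For every $\epsilon'>0$ there is $\epsilon>0$ such that w.h.p.\ the set
\begin{equation*}
\Lambda(\tau,\epsilon):=\big\{\beta\ \big|\ |\err(\beta)-\tau|\le\epsilon,\ g(\beta)/m\le V(\tau)+\epsilon\big\}
\end{equation*}
has diameter at most $\epsilon'\sqrt m$.
\end{lemma}

\begin{theorem}\label{thm:exist}
Suppose that Assumption \ref{ass} holds and $\tau\in\cT$. There are $c,\epsilon_0>0$ such that w.h.p.\ $g$ has a unique minimizer $\hb_\tau$ on $\{\beta\mid|\err(\beta)-\tau|\le\epsilon_0\}$, and the following statements hold.
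\begin{enumerate}[(i)]
\item W.h.p.\ $\hb_\tau$ is a $c$-strong minimizer, and
\begin{equation}\label{eq:EB}
\mathrm{dist}(0,\partial g(\beta))\ge c\norm{\beta-\hb_\tau}\quad\mbox{whenever }\norm{\beta-\hb_\tau}\le c\sqrt m .
\end{equation}
\item In probability, $\err(\hb_\tau)\to\tau$, $r(\hb_\tau)\to\tau(1-\mu_1(\tau))$ and $g(\hb_\tau)/m\to V(\tau)$. The joint empirical law of the entries of $(\tb,\ \hb_\tau,\ \hb_\tau+\tau v(\hb_\tau))$ converges in $W_2$, in probability, to the law of $(B,\ \eta(B+\tau Z;\tau),\ B+\tau Z)$.
\item The map $G\mapsto\hb_\tau$ is noise-stable.
\item On a compact set of stable triples, $c$ can be chosen uniformly. The minimizers attached to two fixed triples $\pi_1,\pi_2$ of this set are at distance at most $(C\varpi(\norm{\pi_1-\pi_2})+o_P(1))\sqrt m$.
\end{enumerate}
\end{theorem}

\subsection{The minimizers found by noise-stable algorithms}

Fix $c>0$. Put $\theta_0=1/(1+\kappa)$, $\eta_0=\eta(\cdot\,;\theta_0)$ and $\nu_0(x)=(x-\eta_0(x))/\theta_0$, and let $\cK$ be the finite set of kinks of $\eta_0$. A stationary point $\beta$ with $r(\beta)>0$ is encoded by $x=\beta+\theta_0v(\beta)$, because $\beta_j=\eta_0(x_j)$ and $v_j=\nu_0(x_j)$.

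\begin{lemma}\label{lem:kinks}
For every $\alpha>0$ there is $\iota>0$ such that w.h.p.\ every stationary point with $r\ge c$ and $\err\le1/c$ has fewer than $\alpha n$ indices $j$ with $\mathrm{dist}(x_j,\cK)\le\iota$.
\end{lemma}

For a $c$-strong minimizer $\beta$, let $A=\{j\mid\beta_j\ne0,\ x_j\notin\cK\}$. Let $D$ be the diagonal matrix with entries $D_j=P''(\beta_j)\in\{0,-\kappa\}$, $j\in A$. Quadratic growth and \eqref{eq:hess} give $X_A^TX_A/r+D\succeq2cI$. Define
\begin{equation}\label{eq:RQ}
R=(X_A^TX_A/r+D)^{-1},\qquad Q=(I-XRX^T/r)/r,\qquad\gamma=\tr(Q)/m,
\end{equation}
where $R$ is extended by zeros to an $n\times n$ matrix. Put $J_j=(1+\theta_0D_j)R_{jj}$ for $j\in A$ and $J_j=\theta_0$ otherwise. Then $C^{-1}\le J_j\le C$.

\begin{lemma}\label{lem:resolvent}
There is $c'>0$ such that, uniformly over all $c$-strong minimizers,
\begin{gather*}
\frac1m\sum_{j\in A}\big|(\gamma+D_j)R_{jj}-1\big|=o_P(1),\qquad\gamma\Big(r+\frac{\tr R}m\Big)=1+o_P(1),\\
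\frac{\gamma^2}m\sum_{j\in A}R_{jj}^2\le1-c'+o_P(1).
\end{gather*}
\end{lemma}

The next lemma is the only step that uses noise stability directly.

\begin{lemma}\label{lem:stein}
Let $\cA$ be noise-stable and let $f:\R^2\to\R$ be smooth with compact support. On the event that $\cA$ finds a $c$-strong minimizer $\beta$, the following three quantities are $o_P(1)$:
\begin{gather}
\frac1m\sum_{j=1}^n\Big[\big(v_j+\gamma(\beta_j-\tb_j)\big)f(\tb_j,x_j)-J_j\,\partial_2f(\tb_j,x_j)\Big],\label{eq:stein1}\\
r-\gamma\err(\beta)^2+\frac{\tr R}m,\qquad\qquad\frac{\ip\varepsilon u}m-\gamma\varsigma.\label{eq:stein2}
\end{gather}
\end{lemma}

These identities force state evolution and the AT condition.

\begin{lemma}\label{lem:identify}
There is a compact, possibly empty, set $\mathcal F_c\subseteq\{\tau\mid\kappa\tau<1,\ \Psi(\tau)=\tau,\ \mu_2(\tau)<1\}$ with the following property. Let $\cA$ be noise-stable and $\epsilon>0$. Then w.h.p., if $\cA$ finds a $c$-strong minimizer $\beta$, there is $\tau\in\mathcal F_c$ such that
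\begin{equation*}
|\err(\beta)-\tau|+|\gamma^{-1}-\tau|+|g(\beta)/m-V(\tau)|\le\epsilon .
\end{equation*}
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:rigid}
Suppose that Assumption \ref{ass} holds and let $c>0$. There is a finite set $\cT_c\subseteq\cT$ such that for every noise-stable algorithm $\cA$,
\begin{equation*}
\P\big(\cA\mbox{ finds a $c$-strong minimizer outside }\{\hb_\tau\mid\tau\in\cT_c\}\big)\longrightarrow0 .
\end{equation*}
In particular, if $\cT=\emptyset$, the probability that $\cA$ finds a $c$-strong minimizer tends to zero.
\end{theorem}

\begin{remark}
By Theorem \ref{thm:exist}(iii), every $\hb_\tau$ is found by some noise-stable algorithm, so the classification is exact. That algorithm need not be efficient and may use $\tb$. Section \ref{sec:pmm} gives one that uses only the data. Since $\Psi\ge\varsigma$, the set $\cT$ is empty for every signal and every $\lambda$ as soon as $\kappa\varsigma\ge1$.
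\end{remark}

\begin{remark}
The number $\hat\tau=\gamma^{-1}$ can be computed from the data:
\begin{equation*}
\hat\tau=\frac r{1-\mathrm{df}/m},\qquad\mathrm{df}=\tr\big[X_A(X_A^TX_A+rD)^{-1}X_A^T\big].
\end{equation*}
By Lemma \ref{lem:identify}, $\hat\tau^2$ consistently estimates the risk of any $c$-strong minimizer $\hb$ found by a noise-stable algorithm. By the two theorems, the empirical law of the entries of $(\hb+\hat\tau v(\hb)-\tb)/\hat\tau$ tends to $N(0,1)$. For convex problems such formulas are known from \cite{Bellec,BZ,MM}.
\end{remark}

\section{The proximal majorization-minimization algorithm with continuation}\label{sec:pmm}

\subsection{The algorithm}

Fix constants $0<\underline\sigma\le\overline\sigma$, and let $q'$ act entrywise on vectors. A PMM step \cite{TWST}, with its subproblem solved exactly, is
\begin{equation}\label{eq:step}
\beta^{k+1}=\argmin_\beta\Big\{\ell(\beta)+\lambda\norm\beta_1-\ip{q'(\beta^k)}\beta+\frac{\sigma_k}2\norm{\beta-\beta^k}^2+\frac{\sigma_k'}2\norm{X(\beta-\beta^k)}^2\Big\}.
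\end{equation}
We take deterministic parameters $\sigma_k\in[\underline\sigma,\overline\sigma]$ and $\sigma'_k\in[0,\overline\sigma]$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{{\bf Algorithm PMM with continuation.} Choose a continuous path $(\lambda(s),\kappa(s))$, $s\in[0,1]$, with $\lambda(s)>0$ and $\kappa(0)=0$, which ends at $(\lambda,\kappa)$. Choose an integer $N\ge1$ and $\sigma_{\rm I},\sigma_{\rm I}'\ge0$.
\begin{description}
\item[Step 1.] Minimize $\ell(\beta)+\lambda(0)\norm\beta_1+\frac{\sigma_{\rm I}}2\norm\beta^2+\frac{\sigma'_{\rm I}}2\norm{X\beta-b}^2$.
\item[Step 2.] For $i=1,\ldots,N-1$, take $N$ steps \eqref{eq:step} from the current point with the parameters $(\lambda(i/N),\kappa(i/N))$.
\item[Step 3.] Call the current point $\beta^0$ and iterate \eqref{eq:step} with the parameters $(\lambda,\kappa)$.
\end{description}}}
\bigskip

For $N=1$ this is the two stage scheme of \cite{TWST}. Theorem \ref{thm:rigid} applies to its iterates as follows.

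\begin{proposition}\label{prop:stable}
Fix $\sigma_{\rm I}>0$ and $\sigma_{\rm I}'\ge0$. The above algorithm, stopped after a prescribed total of $k=o(\log m)$ steps, is noise-stable.
\end{proposition}
\begin{proof}
All subproblems are uniformly strongly convex. The output of Step 1 has norm at most $C\sqrt m$. Each later step has length at most $C\sqrt m$, because the first three terms in \eqref{eq:step} are $C\sqrt m$-Lipschitz. W.h.p.\ $\norm{G-G^{(1/m)}}\le Cm^{-1/2}$. With the center fixed, replacing $G$ by $G^{(1/m)}$ changes the objective of a subproblem by at most $Ck\sqrt m$ on the relevant ball, so it moves the minimizer by at most $C\sqrt k\,m^{1/4}$. The minimizer is also a $C$-Lipschitz function of the center. Hence the two outputs differ by at most $C^km^{1/4}=o(\sqrt m)$.
\end{proof}

\subsection{Convergence analysis}

The following lemma is the usual error bound argument. We include it to record that its constants are dimension-free.

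\begin{lemma}\label{lem:local}
Let $\hb$ be a $c$-strong minimizer that satisfies \eqref{eq:EB} in place of $\hb_\tau$. There are $\rho_0,C>0$ and $\rho\in(0,1)$, depending only on $c$, $\underline\sigma$, $\overline\sigma$ and upper bounds for $\kappa$ and $\norm X$, such that $\norm{\beta^0-\hb}\le\rho_0\sqrt m$ implies $\norm{\beta^k-\hb}\le C\rho^k\norm{\beta^0-\hb}$ for all $k$.
\end{lemma}
\begin{proof}
Up to an additive constant, the objective in \eqref{eq:step} lies between $g(\beta)+\frac{\underline\sigma}2\norm{\beta-\beta^k}^2$ and $g(\beta)+C\norm{\beta-\beta^k}^2$. With $\Delta_k=g(\beta^k)-g(\hb)$, this gives
\begin{equation*}
\frac{\underline\sigma}2\norm{\beta^{k+1}-\beta^k}^2\le\Delta_k-\Delta_{k+1},\qquad\Delta_{k+1}\le C\norm{\beta^k-\hb}^2 .
\end{equation*}
The optimality condition gives $\mathrm{dist}(0,\partial g(\beta^{k+1}))\le C\norm{\beta^{k+1}-\beta^k}$. The map $\beta^k\mapsto\beta^{k+1}$ is $C$-Lipschitz and fixes $\hb$. So as long as $\norm{\beta^k-\hb}\le c\sqrt m/C$, we may apply \eqref{eq:EB} and quadratic growth at $\beta^{k+1}$. The former yields $\norm{\beta^k-\hb}\le C\norm{\beta^{k+1}-\beta^k}$, and therefore
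\begin{equation*}
c\norm{\beta^{k+1}-\hb}^2\le\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1}).
\end{equation*}
Thus $\Delta_{k+1}\le\frac C{1+C}\Delta_k$. Since $\Delta_1\le C\norm{\beta^0-\hb}^2$, the result follows by induction when $\rho_0$ is small.
\end{proof}

\begin{theorem}\label{thm:pmm}
Suppose that Assumption \ref{ass} holds and that there is a continuous function $\tau(s)\in\cT(\lambda(s),\kappa(s))$ on $[0,1]$. Then there are $N_0,\sigma_*,C>0$ and $\rho\in(0,1)$, independent of $m$ and $n$, with the following property. For fixed $N\ge N_0$ and $\sigma_{\rm I},\sigma_{\rm I}'\in[0,\sigma_*]$, w.h.p.\ the iterates of Step 3 satisfy
\begin{equation*}
\norm{\beta^k-\hb_{\tau(1)}}\le C\rho^k\sqrt m\qquad\mbox{for all }k\ge0 .
\end{equation*}
In particular, the prediction risk of their limit tends to $\tau(1)^2$ in probability.
\end{theorem}
\begin{proof}
The path is a compact set of stable triples. By Theorem \ref{thm:exist}(i) and (iv), Lemma \ref{lem:local} applies w.h.p.\ to the minimizers $\hb^{(i)}$ attached to $s=i/N$, $i=0,\ldots,N$, with constants that do not depend on $i$ or $N$. For large $N$ we have $C\rho^N\le1/2$, and by (iv) also $\norm{\hb^{(i)}-\hb^{(i-1)}}\le\rho_0\sqrt m/2$ for all $i$ w.h.p.

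At $s=0$ the function $g$ is convex. The output $\beta$ of Step 1 satisfies $g(\beta)\le g(\hb^{(0)})+C\sigma_*m$. Convexity and quadratic growth give $\norm{\beta-\hb^{(0)}}\le\rho_0\sqrt m/2$ for small $\sigma_*$. By induction, the $i$-th pass of Step 2 starts within $\rho_0\sqrt m$ of $\hb^{(i)}$ and ends within $\rho_0\sqrt m/2$ of it. Hence Lemma \ref{lem:local} applies to Step 3.
\end{proof}

\begin{remark}
At $\kappa=0$ we have $Y'\in\{0,1\}$. Then $\Psi'<1$ at every fixed point, and the AT condition says that the limiting residual $\tau(1-\mu_1)$ is positive. If $\cT(\lambda,0)\ne\emptyset$, the implicit function theorem continues the solution to an interval of positive $\kappa$. The proof above shows that $N=1$ suffices when $\kappa$ is below a positive dimension-free constant.
\end{remark}

\begin{remark}
Quadratic growth is also necessary for the conclusion of Lemma \ref{lem:local}. Indeed, choose $K$ with $C\rho^K\le1/2$. The descent inequality gives
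\begin{equation*}
g(\beta^0)-g(\hb)\ge\frac{\underline\sigma}{2K}\norm{\beta^K-\beta^0}^2\ge\frac{\underline\sigma}{8K}\norm{\beta^0-\hb}^2 .
\end{equation*}
So Definition \ref{def:strong} covers every point with bounded risk and with $r$ bounded away from zero that attracts a ball with radius of order $\sqrt m$ at a dimension-free linear rate.
\end{remark}

\section{An explicit threshold}

In this section we compute $\cT$ for the MCP with $B=0$. For $\omega\in[0,1)$, let $F_\omega$ be the odd function that vanishes on $[0,\lambda]$ and equals $\min\{z,(z-\lambda)/(1-\omega)\}$ for $z>\lambda$. Put
\begin{equation*}
M(\omega)=\E F_\omega(Z)^2,\qquad S_1(\omega)=\E F_\omega'(Z)^2,\qquad S_2(\omega)=\E[F_\omega'(Z)F_\omega(Z)^2].
\end{equation*}

\begin{theorem}
Suppose that Assumption \ref{ass} holds with $B=0$, that $P$ is the MCP, and that $\P(|Z|>\lambda)<\delta$. The equation $\max\{S_1(\omega),S_2(\omega)\}=\delta$ has a unique solution $\omega_*\in(0,1)$. Set
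\begin{equation*}
\kappa_*=\varsigma^{-1}\omega_*\sqrt{1-M(\omega_*)/\delta}.
\end{equation*}
If $\kappa<\kappa_*$, then $\cT$ has exactly one element, and Theorem \ref{thm:pmm} applies to the path $(\lambda,s\kappa)$. If $\kappa\ge\kappa_*$, then for every $c>0$ and every noise-stable algorithm, the probability of finding a $c$-strong minimizer tends to zero.
\end{theorem}
\begin{proof}
With $\omega=\kappa\tau$ we have $Y=\tau F_\omega(Z)$. Hence $\tau\in\cT$ if and only if $\omega<1$,
\begin{equation*}
\tau^2(1-M(\omega)/\delta)=\varsigma^2\quad\mbox{and}\quad\max\{S_1(\omega),S_2(\omega)\}<\delta .
\end{equation*}
Let $\phi$ be the normal density. A change of variables gives $S_2(\omega)=2\int_0^\infty y^2\phi(y+(\lambda-\omega y)_+)\,dy$, which increases strictly with $\omega$. For $\omega>0$ let $p=\P(\lambda<|Z|<\lambda/\omega)$, so that $p\ge2\phi(\lambda/\omega)\lambda(1-\omega)/\omega$. Then $S_1=p(1-\omega)^{-2}+\P(|Z|>\lambda/\omega)$ and
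\begin{equation*}
S_1'(\omega)=\frac{2p}{(1-\omega)^3}-\frac{2\lambda(2-\omega)\phi(\lambda/\omega)}{\omega(1-\omega)^2}\ge\frac{2\lambda\phi(\lambda/\omega)}{(1-\omega)^2}>0 .
\end{equation*}
Moreover, $S_1\to\infty$ as $\omega\to1$. The Gaussian Poincar\'e inequality gives $S_2(0)=M(0)\le S_1(0)=\P(|Z|>\lambda)<\delta$. Thus $\omega_*$ exists and is unique, and the two inequalities hold exactly for $\omega<\omega_*$.

For such $\omega$ we have $M\le S_2<\delta$. The fixed point equation gives $\tau=\varsigma(1-M/\delta)^{-1/2}$ and $\kappa^2\varsigma^2=\omega^2(1-M/\delta)$. The formula for $\partial_\theta Y$ implies $(\omega^2M)'=2\omega S_2$, so $\kappa^2\varsigma^2$ has derivative $2\omega(1-S_2/\delta)>0$ on $(0,\omega_*)$. Therefore $\omega\mapsto\kappa$ is an increasing homeomorphism of $[0,\omega_*)$ onto $[0,\kappa_*)$. The result follows from Theorems \ref{thm:rigid} and \ref{thm:pmm}.
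\end{proof}

\section{Conclusion}

For Gaussian designs of proportional dimensions, we classified the strong minimizers of square-root SCAD and MCP regression that noise-stable algorithms can find. We obtained their exact risks, and showed that the PMM algorithm with continuation computes those on a stable branch issuing from the square-root Lasso.

The results do not describe stationary points that overfit or that lack dimension-free quadratic growth, and the PMM algorithm may converge to such points. We also do not decide whether strong minimizers other than the $\hb_\tau$ exist. Theorem \ref{thm:rigid} shows that a noise-stable algorithm misses them if they do. The risk of the PMM output when $\cT$ is empty remains open.

\section{Appendix}

This appendix contains the proofs of the results of Section \ref{sec:stat}.

\medskip\noindent\textbf{Proof for Lemma \ref{lem:construct}.}
\begin{proof}
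\emph{Step 1: revealing $G$.} We use $K=2K_0$ rounds, where $K_0$ is a large constant. The first $K_0$ rounds use $\pi_1$ and the others use $\pi_2$. We shall construct independent standard normal vectors $Z_0,\ldots,Z_{K+1}\in\R^{n+1}$, of which $Z_0$ and $Z_{K+1}$ are independent of $G$. For $a=(a_0,\ldots,a_{K+1})$ write $Z_a=\sum_ia_iZ_i$. For a unit vector $a$, put
\begin{equation*}
\beta[a]_j=\eta(\tb_j+\theta Z_{a,j};\theta)\quad(j\le n),\qquad\hh[a]=h(\beta[a])/\norm{h(\beta[a])}.
\end{equation*}

Start from $a^0=(1,0,\ldots,0)$. In round $k$, set $\hh^k=\hh[a^{k-1}]$. Extend the orthonormal vectors $e_1,\ldots,e_{k-1}$ by a vector $e_k$ so that $\hh^k$ lies in their span. Define $a^k_i=\ip{e_i}{\hh^k}$ for $1\le i\le k$, and $a_i^k=0$ otherwise. Reveal $Ge_k$, and write its component orthogonal to $l_1,\ldots,l_{k-1}$ as $\chi_kl_k$ with $\chi_k>0$ and $\norm{l_k}=1$. Then reveal $G^Tl_k$.

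Let $E_k$ and $L_k$ be the projectors onto the orthogonal complements of $\{e_1,\ldots,e_k\}$ and $\{l_1,\ldots,l_k\}$. By rotation invariance and induction, given the first $k$ rounds, $L_kGE_k$ has the law of $L_kWE_k$. It follows that $m\chi_k^2$ is chi-square with $m-k+1$ degrees of freedom, and that
\begin{equation*}
G^Tl_k=\chi_ke_k+m^{-1/2}E_kZ_k,
\end{equation*}
where $Z_k$ is standard normal and independent of the past. Its components along $e_1,\ldots,e_k$ are supplied by auxiliary normal variables. Since $L_KGe_i=0$ for $i\le K$, we obtain, in operator norm,
\begin{equation}\label{eq:rep}
G=\sum_{i=1}^Kl_i\big(e_i+Z_i/\sqrt m\big)^T+L_KGE_K+o_P(1).
\end{equation}

\emph{Step 2: averages.} The empirical law of $(\tb_j,Z_{0,j},\ldots,Z_{K+1,j})_{j\le n}$ converges in $W_2$ to the law of $B$ and independent standard normal variables. Hence the averages over $j$ used below converge to their expectations, uniformly over unit coefficient vectors. Indeed, the integrands grow at most quadratically and are continuous except where $\tb_j+\theta Z_{a,j}$ is a kink of $\eta$, which has limiting probability zero. Uniformity follows by passing to convergent subsequences of coefficient vectors. Thus, uniformly over unit $a,a'$, we have $\err(\beta[a])=\Psi+o_P(1)$ and
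\begin{equation}\label{eq:lln}
\frac{\ip{Z_{a'}}{\hh[a]}}{\sqrt m}=-\frac{\theta\mu_1}\Psi\ip a{a'}+o_P(1),\qquad\norm{\hh[a]-\hh[a']}\le\varrho\norm{a-a'}+o_P(1),
\end{equation}
where $\varrho=\max_{\cP}\theta\sqrt{\mu_2}/\Psi<1$. The first relation is Gaussian integration by parts. The second uses the inequality
\begin{equation*}
\E(F(Z)-F(\tilde Z))^2\le\E F'(Z)^2\;\E(Z-\tilde Z)^2
\end{equation*}
for Lipschitz $F$ and jointly Gaussian standard variables $Z,\tilde Z$. It follows from the Hermite expansion, since $1-t^i\le i(1-t)$ for $|t|\le1$.

\emph{Step 3: parts (a) to (c).} For $k\ge1$ we have $\norm{a^{k+1}-a^k}=\norm{\hh^{k+1}-\hh^k}$. By \eqref{eq:lln}, these increments contract by the factor $\varrho$ within each block of rounds, up to $o_P(1)$. Choose $K_0$ so that w.h.p.\ $\norm{a^k-a^{k-1}}\le\epsilon$ for $k\in\{K_0,K\}$. For these two values of $k$, let $\bar\xi_j=\tb_j+\theta Z_{a^{k-1},j}$. This defines $\bar\xi^1,\bar\xi^2$ and proves (a). The first increment of the second block is at most $C(\epsilon+\varpi(\norm{\pi_1-\pi_2}))$. Summing a geometric series gives (c).

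From \eqref{eq:rep} and \eqref{eq:lln}, with constants independent of $K$,
\begin{equation*}
G\hh^k=\Big(1-\frac{\theta\mu_1}\Psi\Big)\sum_{i=1}^Ka^k_il_i+O(\epsilon).
\end{equation*}
The scalar factor is positive by regularity. This gives the values of $r$ and $g$ in (b), and $u(\bar\beta)/\sqrt m=\sum_ia_i^kl_i+O(\epsilon)$. Using \eqref{eq:rep} again,
\begin{equation*}
G^Tu(\bar\beta)=\sqrt m\,\hh^k+Z_{a^k}+O(\epsilon\sqrt m)=h(\bar\beta)/\Psi+Z_{a^{k-1}}+O(\epsilon\sqrt m).
\end{equation*}
When $\Psi=\theta$, the first $n$ coordinates give the last assertion of (b).

\emph{Step 4: a conditional comparison.} For $w\in\R^{n+1}$ put $\sa(w)=(0,\ip{e_1}w,\ldots,\ip{e_K}w,\norm{E_Kw})$. Then $\norm{\sa(w)}=\norm w$ and $\sa(w+t\hh^k)=\sa(w)+ta^k$. Define
\begin{equation*}
\mathcal N(w)=\max\big\{\ip a{\sa(w)}+\ip{Z_a}w/\sqrt m\ \big|\ \norm a\le1,\ a_0=0,\ a_{K+1}\ge0\big\}.
\end{equation*}
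Let $\mathcal S$ be a compact set of pairs $(w,t)$ with $\norm w\le C$, determined by the $K$ rounds. We claim that for any fixed $\epsilon_1>0$,
\begin{equation}\label{eq:compare}
\mathcal N(w)>t+\epsilon_1\mbox{ on }\mathcal S\mbox{ w.h.p.}\quad\Longrightarrow\quad\norm{Gw}>t\mbox{ on }\mathcal S\mbox{ w.h.p.}
\end{equation}
To see this, write $\norm{Gw}=\max_{\norm p\le1}\ip p{Gw}$, insert \eqref{eq:rep}, and apply \eqref{eq:gordon} conditionally on the $K$ rounds. This replaces $\ip{L_Kp}{GE_Kw}$ by
\begin{equation*}
m^{-1/2}\big(\norm{E_Kw}\ip z{L_Kp}+\norm{L_Kp}\ip{Z_{K+1}}{E_Kw}\big)
\end{equation*}
with an independent $z\sim N(0,I_m)$. Here $\norm{L_Kz}/\sqrt m\to1$ and $\norm{Z_{K+1}-E_KZ_{K+1}}=O_P(1)$. Setting $a_i=\ip{l_i}p$ and $a_{K+1}=\norm{L_Kp}$, the maximum over $p$ becomes $\mathcal N(w)+o_P(1)$. This proves \eqref{eq:compare}.

\emph{Step 5: a restricted eigenvalue bound.} Let all triples of $\cP$ be stable. Fix $k\in\{K_0,K\}$ and write $\tau=\theta$ and $\hh=\hh^k$. Let $\mathcal Y$ be the set of $y\in[0,(1-\kappa\tau)^{-1}]^n$ with $y_j=\eta'(\bar\xi_j;\tau)$ for all but at most $\alpha n$ indices. We claim that there are $\alpha,c_1>0$, uniform over $\cP$, such that for a given constant $C_1$ and all small $\epsilon$, w.h.p.\begin{equation}\label{eq:RE}
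\frac{\norm{G(w-t\hh)}^2}{1-\mu_1}+1-\norm w^2\ge c_1
\end{equation}
whenever $y\in\mathcal Y$, $z\in\R^n$ is a unit vector, $w_j=\sqrt{y_j}\,z_j$ and $|t|\le C_1$. By \eqref{eq:compare}, it suffices to prove this with $\mathcal N(w-t\hh)$ in place of $\norm{G(w-t\hh)}$ and $2c_1$ in place of $c_1$.

We may assume $w\ne0$. Then $w_\perp=w-\ip\hh w\hh\ne0$, because the last coordinate of $\hh$ is nonzero. Take $a=\sa(w_\perp)/\norm{w_\perp}$. It is orthogonal to $a^k$, so $|\ip a{a^{k-1}}|\le\epsilon$. With $\tilde Z=Z_a/\sqrt m$, \eqref{eq:lln} gives
\begin{equation*}
\mathcal N(w-t\hh)\ge\big(\norm{w_\perp}-|\ip{\tilde Z}w|\big)_+-C\epsilon .
\end{equation*}
For $s_1,s_2\ge0$ and $0<\vartheta<1$, we have $(s_1-s_2)_+^2\ge\vartheta s_1^2-\frac\vartheta{1-\vartheta}s_2^2$. Take $\vartheta=(1-\omega)(1-\mu_1)$ with a small $\omega>0$. Up to $C\epsilon$, the quantity to be bounded is at least
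\begin{equation}\label{eq:form}
\sum_j(1-\omega y_j)z_j^2-(1-\omega)\ip\hh w^2-\frac{1-\omega}{1-\vartheta}\ip{\tilde Z}w^2 .
\end{equation}
In the variables $\tilde z_j=\sqrt{1-\omega y_j}\,z_j$, this has the form $\norm{\tilde z}^2-\ip{p_1}{\tilde z}^2-\ip{p_2}{\tilde z}^2$. By Step 2, the Gram matrix of $p_1,p_2$ is within $C(\epsilon+\sqrt\alpha)$ of the diagonal matrix with entries
\begin{equation*}
\frac{1-\omega}{\delta\tau^2}\,\E\frac{Y'(Y-B)^2}{1-\omega Y'}=\Psi'(\tau)+O(\omega),\qquad
\frac{1-\omega}{\delta(1-\vartheta)}\,\E\frac{Y'}{1-\omega Y'}=1-\omega\frac{1-\mu_2}{\mu_1}+O(\omega^2).
\end{equation*}
The error $C\epsilon$ comes from $\ip a{a^{k-1}}$. The error $C\sqrt\alpha$ comes from the exceptional indices, by the Cauchy-Schwarz inequality and the bounded fourth empirical moments of $Z_a$ and $\tb-\bar\beta$. Both entries are less than one for small $\omega$, since $\Psi'(\tau)<1$ and $\mu_2<1$. Fix such an $\omega$, and then take $\alpha$ and $\epsilon$ small. Then \eqref{eq:form} is bounded below by a positive constant, which proves \eqref{eq:RE}.

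\emph{Step 6: part (d).} Let $(\beta,d)$ and $(\beta',d')$ be as in (d). Put $\xi=\beta+\tau(d+v(\beta))$, so that $\beta=\eta(\xi;\tau)$, and define $\xi'$ likewise. By (b), both vectors are within $C(c_0+\epsilon)\sqrt m$ of $\bar\xi$. We have $w_j:=\beta_j-\beta_j'=y_j(\xi_j-\xi_j')$, where $y_j$ is a secant slope of $\eta$. We can take $y_j=\eta'(\bar\xi_j;\tau)$ unless $\bar\xi_j$ is within $\iota$ of a kink or $\max\{|\xi_j-\bar\xi_j|,|\xi'_j-\bar\xi_j|\}\ge\iota$. There are at most $C(\iota+(c_0+\epsilon)^2/\iota^2)n$ such indices. So $y\in\mathcal Y$ if first $\iota$ and then $c_0,\epsilon$ are chosen small.

Put $z_j=\sqrt{y_j}(\xi_j-\xi_j')$. The Hessian \eqref{eq:hess} varies by at most $Cc_0$ on the ball in (d). With $\Pi$ evaluated at $\bar\beta$, we therefore get
\begin{equation*}
\tau\ip{d-d'}w\ge\frac{\norm{\Pi Xw}^2}{1-\mu_1}+\norm z^2-\norm w^2-C(c_0+\epsilon)\norm w^2 .
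\end{equation*}
Since $u(\bar\beta)$ is parallel to $G\hh$, we have $\Pi Xw=G(w-t\hh)$ with $|t|\le C_1\norm z$. Also $\norm w\le C\norm z$. Hence (d) follows from \eqref{eq:RE} by homogeneity, for small $c_0$ and $\epsilon$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:diam}.}
\begin{proof}
Run the preceding construction with $\pi_1=\pi_2=(\lambda,\kappa,\tau)$. For $\beta$ with $|\err(\beta)-\tau|\le\epsilon$, put $\hh=h(\beta)/\norm{h(\beta)}$ and $a=\sa(\hh)$. Using this $a$ in the definition of $\mathcal N$, we obtain
\begin{align*}
\mathcal N\Big(\frac{h(\beta)}{\sqrt m}\Big)+\frac1m\sum_jP(\beta_j)
&\ge\frac\tau2+\frac{\err(\beta)^2}{2\tau}+\frac{\ip{Z_a}{h(\beta)}}m+\frac1m\sum_jP(\beta_j)-\frac{\epsilon^2}{2\tau}\\
&\ge V(\tau)+\frac{\tau^{-1}-\kappa}{2m}\norm{\beta-\beta[a]}^2-\frac{\epsilon^2}{2\tau}-o_P(1).
\end{align*}
For the second line, note that with $a$ held fixed the previous expression is strongly convex in $\beta$ and is minimized at $\beta[a]$.

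If the left side is at most $V(\tau)+2\epsilon$, then $\norm{\hh-\hh[a]}\le C\sqrt\epsilon$. By \eqref{eq:lln},
\begin{equation*}
\norm{a-a^{k+1}}=\norm{\hh-\hh[a^k]}\le C\sqrt\epsilon+\varrho\norm{a-a^k}+o_P(1),\qquad0\le k<K .
\end{equation*}
Iterating gives $\norm{\beta-\bar\beta^2}\le C(\sqrt\epsilon+\varrho^K)\sqrt m$. This is less than $\epsilon'\sqrt m/2$ for small $\epsilon$ and large $K$. Now apply \eqref{eq:compare} to the pairs
\begin{equation*}
\Big(h(\beta)/\sqrt m,\ \ V(\tau)+\epsilon-\frac1m\sum_jP(\beta_j)\Big)
\end{equation*}
with $|\err(\beta)-\tau|\le\epsilon$ and $\norm{\beta-\bar\beta^2}\ge\epsilon'\sqrt m/2$. W.h.p.\ no such $\beta$ belongs to $\Lambda(\tau,\epsilon)$.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{thm:exist}.}
\begin{proof}
Take $\bar\beta$ and $c_0$ from Lemma \ref{lem:construct}. By part (b), the vector $\bar d=(\bar\xi-\bar\beta)/\tau-v(\bar\beta)\in\partial g(\bar\beta)$ has norm at most $C\epsilon\sqrt m$. Let $\vartheta=1/(2\kappa+2)$ and consider the Moreau envelope
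\begin{equation*}
\Phi(z)=\min_\beta\{g(\beta)+\norm{\beta-z}^2/(2\vartheta)\}.
\end{equation*}
Its minimizing $\beta$ is a $2$-Lipschitz function of $z$, and $d:=\nabla\Phi(z)=(z-\beta)/\vartheta\in\partial g(\beta)$. On the ball of radius $\vartheta c_0\sqrt m/6$ about $\bar\beta+\vartheta\bar d$, the pairs $(\beta,d)$ satisfy the conditions of part (d). For two points of this ball,
\begin{equation*}
\ip{d-d'}{z-z'}\ge c_0\norm{\beta-\beta'}^2+\vartheta\norm{d-d'}^2\ge C^{-1}\norm{z-z'}^2 .
\end{equation*}
Thus $\Phi$ is strongly convex there, and its gradient at the center is $\bar d$. For small $\epsilon$ it has an interior minimizer $\hb$ with $\norm{\hb-\bar\beta}\le C\epsilon\sqrt m$. Then $0\in\partial g(\hb)$ and $g(\hb)=\Phi(\hb)$. Since $g\ge\Phi$, quadratic growth follows. Together with (b), this shows that $\hb$ is $c$-strong, with $c$ independent of $\epsilon$ and uniform over $\cP$. The bound \eqref{eq:EB} follows from (d) for subgradients of norm at most $c_0\sqrt m$, and it is trivial for the others once $c$ is small.

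By Lemma \ref{lem:diam}, choose $\epsilon_0$ so that $\Lambda(\tau,\epsilon_0)$ has diameter at most $c\sqrt m$ w.h.p. For small $\epsilon$ this set contains $\hb$. By quadratic growth, $\hb$ is then the unique minimizer of $g$ subject to $|\err(\beta)-\tau|\le\epsilon_0$. In particular, it does not depend on the construction. This proves (i). Letting $\epsilon\downarrow0$ in (a), (b) and (c) gives (ii) and (iv).

Finally, replacing $G$ by $G^{(1/m)}$ changes $g/m$ by $o_P(1)$, uniformly over points of bounded risk. So for every $\epsilon>0$, both $\hb_\tau(G)$ and $\hb_\tau(G^{(1/m)})$ lie w.h.p.\ in the set $\Lambda(\tau,\epsilon)$ defined by $G$. Lemma \ref{lem:diam} gives (iii).
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:kinks}.}
\begin{proof}
The points in question satisfy $\norm x\le C\sqrt n$. Those with at least $\alpha n$ coordinates within $\iota$ of $\cK$ are covered by $C^n\iota^{-(1-\alpha)n}$ deterministic balls of radius $2\iota\sqrt n$. To see this, choose the coordinates and their kinks, and take a net in the remaining coordinates. Near a point with $r\ge c$, the map $x\mapsto v(\eta_0(x))-\nu_0(x)$ is $C$-Lipschitz. So if $\iota$ is small and one of the balls contains such a stationary point, its center $x$ satisfies
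\begin{equation*}
\norm{v(\eta_0(x))-\nu_0(x)}\le C\iota\sqrt n .
\end{equation*}
Fix $x$, put $\beta=\eta_0(x)$ and condition on $Gh(\beta)$. The projection of $v(\beta)$ onto the orthogonal complement of $\tb-\beta$ is then standard normal. Hence the displayed event has probability at most $(C\iota)^{n-1}$. The union bound gives $C^n\iota^{\alpha n-1}$, which tends to zero for small $\iota$.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:resolvent}.}
\begin{proof}
We prove the first two assertions uniformly over all $(A,D,r)$ such that $c\le r\le C$, the entries of $D$ lie in $\{0,-\kappa,-c,-\kappa-c\}$, and $X_A^TX_A/r+D\succeq cI$.

Fix $\epsilon\in(0,1)$ and an integer $k$. For $T\subseteq A$ with $|T|=k$, let $Q_T$ be the matrix $Q$ formed with $A\setminus T$. It has bounded norm and differs from $Q$ by a matrix of rank at most $k$. Put $\mathcal E_T=X_T^TQ_TX_T-m^{-1}\tr(Q_T)I_k$. The Schur complement formula $(R_{TT})^{-1}=D_T+X_T^TQ_TX_T$ gives
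\begin{equation*}
I_k-(\gamma I_k+D_T)R_{TT}=\mathcal E_TR_{TT}+O(k/m).
\end{equation*}
Therefore $\sum_{j\in T}|1-(\gamma+D_j)R_{jj}|\le C\norm{\mathcal E_T}_*+o(1)$, where $\norm\cdot_*$ is the nuclear norm.

For fixed $(A,D,r,T)$, the matrix $X_T$ is independent of $Q_T$. Suppose that $\norm{Q_T}\le C$, and let $M$ be a $k\times k$ matrix with $\norm M\le1$. By \eqref{eq:HW}, $\tr(M\mathcal E_T)$ exceeds $\epsilon k/2$ with conditional probability at most $2\exp(-\epsilon^2km/C)$. We take a union bound over a $\frac12$-net of $5^{k^2}$ matrices $M$, over at most $5^nn^k$ choices of $(A,D,T)$, and over a grid of mesh $1/m$ for $r$. Rounding $r$ changes $Q_T$ by $O(1/m)$. For a large constant $k$, we conclude that w.h.p.\ $\norm{\mathcal E_T}_*\le2\epsilon k$ in all cases. Averaging over $T$ proves the first assertion, which is trivial when $|A|<k$. The second follows from the identity
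\begin{equation*}
\gamma r=1-\frac1m\sum_{j\in A}(1-D_jR_{jj}).
\end{equation*}
In particular, $C^{-1}\le\gamma\le C$ w.h.p.

For a $c$-strong minimizer, let $\tilde R,\tilde\gamma$ be defined with $D-cI$ in place of $D$. Then $\tilde R\succeq R$ and $\tilde\gamma\le\gamma$. Applying the two assertions to both choices gives
\begin{equation*}
\frac1{\tilde\gamma}-\frac1\gamma=\frac1m\sum_{j\in A}(\tilde R_{jj}-R_{jj})+o_P(1)=\frac{\gamma-\tilde\gamma+c}m\sum_{j\in A}R_{jj}\tilde R_{jj}+o_P(1).
\end{equation*}
Up to errors that vanish on average, $\tilde\gamma\tilde R_{jj}=1+(c-D_j)\tilde R_{jj}\ge1-D_jR_{jj}=\gamma R_{jj}$. Hence
\begin{equation*}
\frac{\gamma^2}m\sum_{j\in A}R_{jj}^2\le\frac{\gamma-\tilde\gamma}{\gamma-\tilde\gamma+c}+o_P(1),
\end{equation*}
which is the third assertion.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:stein}.}
\begin{proof}
Each of the three quantities has the form $\mathsf D=(\ip{G^Tu-\gamma h}F-d_F)/m$, where $h=h(\beta)$ and the pair $(F,d_F)\in\R^{n+1}\times\R$ is, respectively,
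\begin{equation*}
\Big((f(\tb_j,x_j))_{j\le n},\ \sum_jJ_j\partial_2f(\tb_j,x_j)\Big),\qquad(h,\ -\tr R),\qquad\big((0,\ldots,0,\sqrt m),\ 0\big).
\end{equation*}
In each case $\norm F\le C\sqrt m$. Fix $\epsilon>0$, and let $\mathcal B$ be the event that $\cA$ finds a $c$-strong minimizer with $\mathsf D>\epsilon$. We show that $\P(\mathcal B)\to0$. The case $\mathsf D<-\epsilon$ follows by changing the sign of $(F,d_F)$.

\emph{Step 1: an exchangeable pair.} Fix an integer $L$, put $t=L/m$ and $G^+=G^{(t)}$, and use the same seed for $G$ and $G^+$. A superscript $+$ marks quantities formed with $G^+$, and $\Delta$ denotes increments. Thus
\begin{equation*}
\Delta G=sW-(1-e^{-t})G,\qquad s^2=1-e^{-2t}.
\end{equation*}
Let $\mathcal E$ be the event that $\mathcal B$ holds for both $G$ and $G^+$ and that $\norm{\cA(G)-\cA(G^+)}\le c\sqrt m/2$. The two matrices are conditionally independent and identically distributed given the Ornstein-Uhlenbeck process at time $t/2$. They are also joined by $L$ stationary steps of duration $1/m$. Jensen's inequality and noise stability therefore give
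\begin{equation}\label{eq:poscor}
\P(\mathcal E)\ge\P(\mathcal B)^2-o(1).
\end{equation}
On $\mathcal E$, define
\begin{equation*}
S=\ip u{\Delta G\,F}+\ip{u^+}{\Delta G\,F^+}.
\end{equation*}
Exchanging $G$ and $G^+$ preserves their joint law and the event $\mathcal E$, and it changes the sign of $S$. We now compute $S$ on $\mathcal E$. In Steps 2 to 4, the implied constants may depend on $L$.

\emph{Step 2: the increments are bounded.} We have $\norm{\Delta G}=O(m^{-1/2})$ and $\norm{\Delta\beta}\le c\sqrt m$. Adding the two growth inequalities gives
\begin{equation*}
2c\norm{\Delta\beta}^2\le(\ell-\ell^+)(\beta^+)-(\ell-\ell^+)(\beta).
\end{equation*}
The right side is $O(\sqrt m)$, so $\norm{\Delta\beta}=O(m^{1/4})$. Hence $r,r^+\ge c/2$ on the segment from $\beta$ to $\beta^+$, and $\norm{\nabla\ell-\nabla\ell^+}=O(1)$ there. The same inequality now gives $\norm{\Delta\beta}=O(1)$. It follows that $\Delta u$, $\Delta v$, $\Delta x$ and $\Delta F$ also have norm $O(1)$. Let $I_0$ be the set of $j$ for which the segment from $x_j$ to $x_j^+$ meets $\cK$. By Lemma \ref{lem:kinks}, $|I_0|=o_P(m)$.

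\emph{Step 3: linear response.} Condition on $G$ and the seed. Write $z\simeq z'$ if $z-z'=Me+O(m^{-1/2})$ in norm, where $M$ is a conditionally deterministic matrix with bounded norm and $O(m)$ columns, and $e$ has norm $O(1)$ and $o_P(m)$ nonzero entries. If $z_0$ is conditionally centered Gaussian with bounded covariance, then
\begin{equation}\label{eq:negl}
z\simeq z'\quad\Longrightarrow\quad s\ip{z_0}{z-z'}=o_P(1).
\end{equation}
Indeed, $|\ip{M^Tz_0}e|\le\norm{M^Tz_0}_4\,|\mathrm{supp}(e)|^{1/4}\norm e=o_P(\sqrt m)$. No independence between $e$ and $z_0$ is needed.

Let $p=Wh$, and let $w$ consist of the first $n$ coordinates of $W^Tu$, so that $w\sim N(0,I_n)$. Expanding $u=\sqrt m\,Gh/\norm{Gh}$ and $v=X^Tu$ to first order gives
\begin{equation*}
\Delta u\simeq(sp-X\Delta\beta)/r,\qquad\Delta v\simeq sw+X^T\Delta u .
\end{equation*}
The rank one term coming from $\Pi$ has been absorbed into $Me$. For $j\notin I_0$, stationarity of both points gives $\Delta\beta_j=0$ if $j\notin A$, and $\Delta v_j=D_j\Delta\beta_j$ if $j\in A$. Solving these equations with \eqref{eq:RQ}, we find
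\begin{equation}\label{eq:response}
\Delta\beta\simeq sR(w+X^Tp/r),\qquad\Delta u\simeq s(Qp-XRw/r),\qquad\Delta x\simeq s(\mathcal Jw+\mathcal J'p).
\end{equation}
Here $\mathcal J=R+\theta_0(I-X^TXR/r)$ and $\mathcal J'=RX^T/r+\theta_0X^TQ$. The diagonal entries of $\mathcal J$ are the numbers $J_j$.

\emph{Step 4: the value of $S$.} By Step 2,
\begin{equation*}
S=-2t\ip{G^Tu}F+2s\ip u{WF}+s\ip{WF}{\Delta u}+s\ip w{\Delta F}+o(1).
\end{equation*}
The vectors $WF$, $p$ and $w$ are jointly Gaussian with bounded covariance. We have $\E[p(WF)^T]=m^{-1}\ip hFI_m$, while the cross-covariances of $w$ with $p$ and with $WF$ have rank at most one. A quadratic form of bounded norm in these vectors has variance $O(m)$. So \eqref{eq:negl} and \eqref{eq:response} yield
\begin{equation*}
s\ip{WF}{\Delta u}=s^2\gamma\ip hF+o_P(1),\qquad s\ip w{\Delta F}=s^2d_F+o_P(1).
\end{equation*}
For the first choice of $F$, we used that the Taylor remainder of $f$ contributes at most $Cs\norm w_\infty\norm{\Delta x}^2=o_P(1)$. For the other two choices, $\Delta F$ equals $-\Delta\beta$ and $0$. Since $ms^2\to2L$, we conclude that
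\begin{equation*}
S=-2L\,\mathsf D+2s\ip u{WF}+o_P(1)\qquad\mbox{on }\mathcal E .
\end{equation*}

\emph{Step 5: time reversal.} The middle term is conditionally centered Gaussian with variance $4s^2\norm F^2\le CL$, where $C$ does not depend on $L$. Since $\mathsf D>\epsilon$ on $\mathcal E$, Chebyshev's inequality gives
\begin{equation*}
\P(\mathcal E,\ S\ge0)\le C/(L\epsilon^2)+o(1).
\end{equation*}
By the symmetry in Step 1, the same bound holds for $\P(\mathcal E,\ S\le0)$. With \eqref{eq:poscor}, this gives $\limsup_m\P(\mathcal B)^2\le2C/(L\epsilon^2)$. Letting $L\to\infty$ finishes the proof.
\end{proof}

\noindent\textbf{Proof for Lemma \ref{lem:identify}.}
\begin{proof}
With $c'$ from Lemma \ref{lem:resolvent}, take
\begin{equation*}
\mathcal F_c=\{\tau\ge\varsigma\mid\tau^{-1}\ge\kappa+2c,\ \Psi(\tau)=\tau,\ \mu_2(\tau)\le1-c'\}.
\end{equation*}
By a diagonal argument, there are events of probability tending to one on which the errors in Lemmas \ref{lem:resolvent} and \ref{lem:stein} tend to zero for a countable $C^1$-dense family of functions $f$, and on which Lemma \ref{lem:kinks} eventually holds for each rational $\alpha$. Consider any sequence of realizations in these events for which $\cA$ finds a $c$-strong minimizer. It suffices to show that along a subsequence the three quantities in the lemma tend to zero for some $\tau\in\mathcal F_c$.

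Pass to a subsequence along which $\gamma$ and $r$ converge, keep these names for the limits, and put $\tau=1/\gamma$. We may also assume that the empirical law of $(\tb_j,x_j,J_j)$ converges weakly to the law of some $(B,x,J)$. By Lemma \ref{lem:kinks}, $x\notin\cK$ almost surely. Define
\begin{equation*}
\zeta=\zeta(B,x)=\nu_0(x)+\gamma(\eta_0(x)-B).
\end{equation*}
Its derivative $\zeta'$ in $x$ equals $1/\theta_0$ on the piece where $\eta_0=0$, and $(\gamma+P'')/(1+\theta_0P'')$ on the other pieces. So Lemma \ref{lem:resolvent} gives $J\zeta'(x)=1$ almost surely.

By \eqref{eq:stein1}, for almost every value of $B$ the conditional law $\mu$ of $x$ satisfies $\int(\zeta f-Jf')\,d\mu=0$ for all smooth $f$ of compact support. Hence the positive measure $\nu=J\mu$ has distributional derivative $-\zeta\mu=-\zeta\zeta'\nu$. It therefore has a locally Lipschitz density, which must be a positive multiple of $e^{-\zeta^2/2}$. In particular, $\mu$ charges every piece, so $\zeta'=1/J>0$ on every piece. On a piece with $P''=-\kappa$, the bound $R_{jj}\le1/(2c)$ then gives $\gamma-\kappa\ge2c$.

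Thus $x\mapsto\zeta$ is an increasing bijection of $\R$, and $\mu$ is proportional to $\zeta'e^{-\zeta^2/2}dx$. This means that $Z:=\zeta(B,x)$ is standard normal and independent of $B$. Since $\eta_0(x)+\tau\nu_0(x)=B+\tau Z$ and $\kappa\tau<1$, we have $\eta_0(x)=Y=\eta(B+\tau Z;\tau)$. By Lemma \ref{lem:resolvent}, the empirical law of $\gamma R_{jj}$ converges to the law of $Y'$, and
\begin{equation*}
\tr(R)/m\to\tau\mu_1,\qquad r=\tau(1-\mu_1),\qquad\mu_2\le1-c' .
\end{equation*}

The first quantity in \eqref{eq:stein2} now gives $\err(\beta)\to\tau$. Next use the exact identity $mr=\ip v{\tb-\beta}+\varsigma\ip\varepsilon u$. The products $v_j(\tb_j-\beta_j)$ are uniformly integrable, since $|v_j|\le\lambda$ and the risk is bounded. With $\nu_0(x)=Z+(B-Y)/\tau$ and the second quantity in \eqref{eq:stein2}, we obtain
\begin{equation*}
r=\delta^{-1}\E\big[(Z+(B-Y)/\tau)(B-Y)\big]+\varsigma^2/\tau=\Psi(\tau)^2/\tau-\tau\mu_1 .
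\end{equation*}
Comparing the two expressions for $r$ gives $\Psi(\tau)=\tau$, so $\tau\in\mathcal F_c$. Finally, $P$ is Lipschitz, so $g(\beta)/m\to r+\delta^{-1}\E P(Y)=V(\tau)$.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{thm:rigid}.}
\begin{proof}
For $\tau\in\mathcal F_c$ and $\epsilon>0$, let $U(\tau,\epsilon)$ be the set of $c$-strong minimizers $\beta$ with
\begin{equation*}
|\err(\beta)-\tau|<\epsilon\quad\mbox{and}\quad|g(\beta)/m-V(\tau)|<\epsilon .
\end{equation*}
It is contained in $\Lambda(\tau,\epsilon)$. We distinguish two cases.

If $\Psi'(\tau)<1$, then $\tau\in\cT$ and $\hb_\tau\in\Lambda(\tau,\epsilon)$ w.h.p. By Lemma \ref{lem:diam} and the separation of strong minimizers, $U(\tau,\epsilon)\subseteq\{\hb_\tau\}$ w.h.p.\ when $\epsilon$ is small.

Suppose that $\Psi'(\tau)\ge1$. By \eqref{eq:deriv},
\begin{equation*}
V(\theta)-V(\tau)=\frac{\Psi'(\tau)(1-\Psi'(\tau))}{2\tau}(\theta-\tau)^2+o((\theta-\tau)^2).
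\end{equation*}
So all $\theta\ne\tau$ close to $\tau$ satisfy
\begin{equation}\label{eq:viol}
V(\theta)<V(\tau)+c(\Psi(\theta)-\tau)^2 .
\end{equation}
Apply Lemma \ref{lem:construct} to $\pi_1=(\lambda,\kappa,\tau)$ and $\pi_2=(\lambda,\kappa,\theta)$ inside a fixed compact set of regular triples. Choose $\theta$ so close to $\tau$, and the accuracy so high, that $\norm{\bar\beta^1-\bar\beta^2}\le c\sqrt m/2$ and the errors in part (b) are at most $\epsilon$. For small $\epsilon$, Lemma \ref{lem:diam} shows that w.h.p.\ any $\beta\in U(\tau,\epsilon)$ is within $c\sqrt m/2$ of $\bar\beta^1$. The growth inequality of $\beta$ then applies at $\bar\beta^2$. Since $\norm{\bar\beta^2-\beta}\ge\sqrt m\,|\err(\bar\beta^2)-\err(\beta)|$, it gives
\begin{equation*}
V(\theta)+\epsilon\ge V(\tau)-\epsilon+c\big(|\Psi(\theta)-\tau|-2\epsilon\big)_+^2 .
\end{equation*}
This contradicts \eqref{eq:viol} for small $\epsilon$. Hence $U(\tau,\epsilon)=\emptyset$ w.h.p.

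In both cases we have chosen an open square centered at $(\tau,V(\tau))$. Finitely many of these squares cover the compact set $\{(\tau,V(\tau))\mid\tau\in\mathcal F_c\}$, and hence a neighborhood of it. Let $\cT_c$ consist of the values $\tau\in\cT$ at their centers. By Lemma \ref{lem:identify}, w.h.p.\ any $c$-strong minimizer found by $\cA$ lies in one of the corresponding sets $U(\tau,\epsilon)$. It therefore equals $\hb_\tau$ for some $\tau\in\cT_c$.
\end{proof}

\end{document}
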